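# Tight Bounds on Node Reduction for Biharmonic Distance in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective resistances among $k$ chosen nodes of a network are reproduced exactly by a network on those $k$ nodes alone. We ask how many nodes are needed to reproduce their *biharmonic distances* (BD), when the new network may be any graph with positive edge weights. For $k\ge3$ and relative error $\epsilon$ below an absolute constant, the worst-case answer is
$$\Theta\Big(\frac{k^2}{\epsilon}\log\min\Big\{k,\frac1\epsilon\Big\}\Big).$$
The upper bound does not depend on the size or the weights of the original network, and it realizes any $k$-point Euclidean metric as BD. The lower bound holds even for unweighted original networks. We also show that $k^{2-o(1)}$ nodes remain necessary in the worst case when distances may be distorted by a factor of $k^{o(1)}$.

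## 1 Introduction

Distances derived from the graph Laplacian take all paths between two nodes into account. The best known is the effective resistance, and much of its usefulness comes from *Kron reduction* [4]. Given a set of nodes of interest, called terminals, one can eliminate every other node without changing any resistance between terminals.

The *biharmonic distance* (BD) of Lipman et al. [12] replaces the Laplacian by its square. It is sensitive to global structure and has been used for edge centrality and clustering [3, 15]. Liu, Zehmakan and Zhang [13] designed local BD algorithms for the situation in which only a few node pairs matter. They also noted that BD is an effective resistance in a graph with signed weights.

These two points suggest a question. If only $k$ nodes matter, can the network be replaced by a small ordinary network with the same BD among them? Kron reduction fails, because BD sums over all nodes, including the eliminated ones. Reducing the signed graph gives another signed graph. To our knowledge, no bound in terms of $k$ and the error alone was known. Our contributions are as follows.

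- We express terminal BD through the Kron reduction and the hitting distributions of random walks. This gives a converse to the observation in [13]: if a signed Laplacian is positive semidefinite and its kernel consists of the constant vectors, then its resistances are exactly the squared BD among some nodes of a positively weighted graph (Corollary 3.3).
- We present two constructions, `Reduce` and `Reduce+`. For $\epsilon\le1/2$, they preserve terminal BD within relative error $\epsilon$ using $O(k^2\epsilon^{-1}\log\min\{k,1/\epsilon\})$ nodes (Theorem 4.1).
- We prove a matching lower bound for all $k\ge3$ and all $\epsilon$ below an absolute constant (Theorem 5.1). In particular, exact reduction has no size bound, even for three terminals.
- We show that the exponent of $k$ drops below $2$ for polynomial distortion, but not for distortion $k^{o(1)}$ (Theorem 6.1).

## 2 Preliminary

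### 2.1 Notations

Graphs are finite, connected and undirected, with positive edge weights. We write $L$ for the Laplacian, $L^\dagger$ for its pseudoinverse, $e_s$ for a standard basis vector, and $b_{st}=e_s-e_t$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

The terminal set is $T$, with $|T|=k$. Vectors on $T$ are extended by zero when needed, and $\Pi=I-\frac1k\mathbf1\mathbf1^\top$ is the centering projection on $\mathbb R^T$.

We use Brouwer's fixed point theorem, Hoeffding's inequality, and the following standard facts.

- *Kirszbraun's theorem* [10]. A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
- *Concentration.* If $f$ is $c$-Lipschitz and $g$ is standard Gaussian, then $\mathbb P[|f(g)-\mathbb Ef(g)|>u]\le2e^{-u^2/(2c^2)}$. A coordinate of a uniform unit vector in $\mathbb R^k$ exceeds $u$ in absolute value with probability at most $2e^{-ku^2/2}$.
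- *Chernoff's bound.* A sum $Z$ of independent variables in $[0,B]$ satisfies $\mathbb P[|Z-\mathbb EZ|>\delta\,\mathbb EZ]\le2e^{-\delta^2\mathbb EZ/(3B)}$ for $0<\delta\le1$.

### 2.2 Problem Definition

**Definition 2.1** (BD [12, 15]). The squared biharmonic distance between nodes $s,t$ of a graph $G$ is $\beta_G(s,t)=\|L_G^\dagger b_{st}\|^2$.

**Problem 1** (Reduction with small error). Given $G$, $T$ and $\epsilon$, find a graph $H$ whose node set contains $T$ and which satisfies
$$|\beta_H(s,t)-\beta_G(s,t)|\le\epsilon\,\beta_G(s,t)\qquad\text{for all }s,t\in T.$$
Let $N(k,\epsilon)$ be the least number of nodes that suffices for every instance with at most $k$ terminals.

**Problem 2** (Reduction with distortion $D$). Find such an $H$ with $\beta_G\le\beta_H\le D^2\beta_G$ on $T$. The corresponding number of nodes is $N^*(k,D)$.

The graph $H$ need not be a subgraph or a minor of $G$. Multiplying all weights by $c$ divides $\beta$ by $c^2$, so a common scale factor never matters.

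We say that $H$ *$\epsilon$-realizes* distinct Euclidean points $(y_t)_{t\in T}$ if
$$\big|\beta_H(s,t)-\|y_s-y_t\|^2\big|\le\epsilon\|y_s-y_t\|^2\qquad\text{for all }s,t\in T.$$
Problem 1 is the case $y_t=L_G^\dagger e_t$. Our constructions work for arbitrary points. We place the points in $\mathbb R^k$ and collect them as the rows of a matrix $Y$.

### 2.3 Existing Methods

Random projection [15], local random walks [13, 16] and separator-based indexing [14] all return numerical answers to BD queries. None of them produces a smaller graph.

The Kron reduction of a graph onto $T$ is the Schur complement $S$ of its Laplacian onto $T$. It is the Laplacian of a connected graph on $T$ [4]. We denote the weights of that graph by $w_{st}=-S_{st}\ge0$, so that $S_{tt}=\sum_{s\ne t}w_{st}$. The next section identifies what $S$ omits.

## 3 The Reduce Algorithm

We first describe which terminal distances a graph with a given number of nodes can have. We then use this description to build small graphs.

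### 3.1 A Formula for Terminal Distances

Let $H$ have $N$ nodes, Laplacian $L$ and Kron reduction $S$. For each node $z$, let $p_z\in\mathbb R^T$ be the distribution of the first terminal visited by a random walk from $z$. Thus $p_t=e_t$ for $t\in T$. Put $\bar p=\frac1N\sum_zp_z$.

Fix a terminal $o$ and define $x_t=L^\dagger(e_o-e_t)\in\mathbb R^N$. Then $\|x_s-x_t\|^2=\beta_H(s,t)$.

**Lemma 3.1.** *For $f\in\mathbb R^T$ with $f\perp\mathbf1$, we have $(L^\dagger f)_z=\langle p_z-\bar p,S^\dagger f\rangle$. Consequently,*
$$\beta_H(s,t)=\sum_z\langle p_z-\bar p,\,S^\dagger b_{st}\rangle^2,\tag{1}$$
$$\|S^\dagger f\|\le\|L^\dagger f\|,\qquad |f_t|\le\sqrt2\,S_{tt}\|L^\dagger f\|,\tag{2}$$
$$\sum_{s\ne t}w_{st}\big(x_t(z)-x_s(z)\big)=\bar p(t)-p_z(t).\tag{3}$$

*Proof.* The function $z\mapsto\langle p_z,S^\dagger f\rangle$ is the harmonic extension of $S^\dagger f$. Hence $L$ maps it to $f$, and subtracting its mean gives $L^\dagger f$. This proves the first claim and (1).

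On $T$, the vector $L^\dagger f$ differs by a constant from the centered vector $S^\dagger f$. This gives the first part of (2). The second part follows from $f_t=\langle Se_t,S^\dagger f\rangle$ and $\|Se_t\|\le\sqrt2S_{tt}$.

Finally, the left side of (3) equals $-(L^\dagger Se_t)_z$. Applying the first claim to $f=Se_t$ concludes the proof. ∎

Multiplying (3) by $\xi_t(z)$ and summing shows that, for arbitrary vectors $\xi_t\in\mathbb R^N$,
$$\sum_{\{s,t\}}w_{st}\langle\xi_s-\xi_t,\,x_s-x_t\rangle=\sum_{t}\sum_z\xi_t(z)\big(\bar p(t)-p_z(t)\big).\tag{4}$$
Both of our lower bounds rest on this identity.

### 3.2 Building Graphs from the Formula

**Lemma 3.2.** *Let $S$ be the Laplacian of a complete graph on $T$ with positive weights. Let $\sigma_1,\dots,\sigma_r\in[-1,1]^T$ be orthogonal to $\mathbf1$, and let $M\ge1$ be an integer. There is a graph $H$ with $k+2rM$ nodes and at most $\binom k2+2r(k+M)$ edges such that*
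$$\beta_H(s,t)=\|h\|^2+\frac{2M}{k^2}\sum_{a=1}^r\langle\sigma_a,h\rangle^2,\qquad h=S^\dagger b_{st}.\tag{5}$$
*If $S$ is the Laplacian of any connected graph on $T$, then (5) can be achieved up to an arbitrarily small relative error.*

*Proof.* For each of the $2r$ probability vectors $p=(\mathbf1\pm\sigma_a)/k$, create a *hub*. Join it to each terminal $t$ with weight $\eta p(t)$, omitting edges of weight zero, and attach $M-1$ leaves to it. The hub and its leaves all have hitting distribution $p$.

Eliminating this hub adds $\eta p(s)p(t)$ to the weight between $s$ and $t$. We therefore give the edge $st$ the weight $-S_{st}-\eta\sum_pp(s)p(t)$, which is positive for small $\eta$. The Kron reduction is then $S$, and $\bar p=\mathbf1/k$. In (1), the terminals contribute $\|h\|^2$ and the other nodes contribute the second term of (5).

For general connected $S$, add a small weight to every pair and use the continuity of $S^\dagger$. ∎

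**Corollary 3.3.** *Let $\widetilde L$ be a positive semidefinite matrix on $T$ whose kernel is spanned by $\mathbf1$. Some positively weighted graph $H$ satisfies $\beta_H(s,t)=b_{st}^\top\widetilde L^\dagger b_{st}$ for all $s,t\in T$.*

*Proof.* For large $\theta$ we can write $\theta^2\widetilde L^\dagger-\Pi=\sum_af_af_a^\top$ with $f_a\perp\mathbf1$. Apply Lemma 3.2 with $S=\theta\Pi$, a large $M$, and $\sigma_a=kf_a/\sqrt{2M}$. ∎

The next lemma transfers lower bounds from point sets to unweighted graphs.

**Lemma 3.4.** *For any distinct points $(y_t)_{t\in T}$ and any $\delta>0$, some unweighted simple graph $\delta$-realizes a rescaled copy of the points.*

*Proof.* Center the points and choose $\gamma>0$ so that the columns $\sigma_a$ of $\gamma Y$ lie in $[-1,1]^T$. Apply Lemma 3.2 with $S=\Pi$ and $M=1$. Let $V_{st}$ be the sum of squared deviations of the hub entries of $L^\dagger b_{st}$ from their mean. By Lemma 3.1, $V_{st}=2\gamma^2k^{-2}\|y_s-y_t\|^2$.

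Perturb the weights to rationals and scale them to integers. Up to a common factor, this changes $V_{st}$ arbitrarily little. Next, replace each edge of weight $w$ by $2w$ unweighted paths of length two. Potential differences between old nodes do not change.

Finally, attach $M'$ leaves to every hub. Each leaf has the potential of its hub, so $\beta(s,t)/M'\to V_{st}$ as $M'\to\infty$. ∎

### 3.3 Choosing the Terminal Weights

Suppose that the $\sigma_a$ in (5) are proportional to the columns of $SY$. Then the second term is proportional to $\|Y^\top SS^\dagger b_{st}\|^2=\|y_s-y_t\|^2$, as desired.

Two requirements now compete. The weights in $S$ must be large, so that the error term $\|h\|^2$ is small. The entries of $SY$ must be small, so that few nodes are needed. One convex program meets both requirements.

For a matrix $Q\succeq I$ and weights $w\ge0$ on the pairs of $T$ with connected support, define
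$$\Phi_Q(w)=\operatorname{Tr}(QS_w^\dagger)+\sum_{\{s,t\}}w_{st}\|y_s-y_t\|^2,$$
where $S_w$ is the Laplacian of $w$. For $Q=I$, this is a version of the total resistance problem of Ghosh, Boyd and Saberi [6].

**Lemma 3.5.** *The function $\Phi_Q$ has a unique minimizer, which depends continuously on $Q$. Its Laplacian $S$ satisfies, for all $s,t\in T$,*
$$\|Q^{1/2}S^\dagger b_{st}\|\le\|y_s-y_t\|,\qquad\|Y^\top Se_t\|\le\|Q^{1/2}\Pi e_t\|.\tag{6}$$

*Proof.* A bound on $\Phi_Q(w)$ bounds the weights from above and the second eigenvalue of $S_w$ from below. So a minimizer exists, and for bounded $Q$ all minimizers lie in one compact set of connected weightings. The second derivative in a direction with Laplacian $E\ne0$ is $2\operatorname{Tr}(QS^\dagger ES^\dagger ES^\dagger)>0$. Hence the minimizer is unique. Uniqueness and compactness give continuity.

Put $\phi_t=Q^{1/2}S^\dagger e_t$. The partial derivative of $\Phi_Q$ in $w_{st}$ is $\|y_s-y_t\|^2-\|\phi_s-\phi_t\|^2$. At the minimizer it is nonnegative, and it is zero whenever $w_{st}>0$. This proves the first inequality.

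For the second, we use the comparison that underlies Kirszbraun's theorem. If $w_{tu},w_{tv}>0$, then
$$\begin{aligned}2\langle y_t-y_u,y_t-y_v\rangle&=\|y_t-y_u\|^2+\|y_t-y_v\|^2-\|y_u-y_v\|^2\\&\le\|\phi_t-\phi_u\|^2+\|\phi_t-\phi_v\|^2-\|\phi_u-\phi_v\|^2\\&=2\langle\phi_t-\phi_u,\phi_t-\phi_v\rangle.\end{aligned}$$
Multiplying by $w_{tu}w_{tv}$ and summing over $u,v$ gives
$$\|Y^\top Se_t\|^2\le\|Q^{1/2}S^\dagger Se_t\|^2=\|Q^{1/2}\Pi e_t\|^2.\qquad∎$$

### 3.4 Algorithm Description

> **Algorithm 1: `Reduce`$(Y,\epsilon)$**
>
> **Input:** $k\ge2$ distinct points and an error parameter $\epsilon>0$. **Output:** a graph $H$.
>
> 1. Let $S$ be the Laplacian of the minimizer of $\Phi_I$.
> 2. Set $\mu=3\sqrt{(\ln k)/k}$ and $M=\lceil9k\ln k/\epsilon\rceil$.
> 3. Draw uniformly random $k\times k$ orthogonal matrices $O$ until all entries of $SYO$ lie in $[-\mu,\mu]$.
> 4. Let $\sigma_1,\dots,\sigma_k$ be the columns of $SYO/\mu$.
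> 5. Build the graph of Lemma 3.2, rescale its weights, and return it.

**Theorem 3.6.** *For every $\epsilon>0$, `Reduce` gives a graph with $O(k+k^2\epsilon^{-1}\log k)$ nodes and $O(k^2+k^2\epsilon^{-1}\log k)$ edges such that*
$$\|y_s-y_t\|^2\le\beta_H(s,t)\le(1+\epsilon)\|y_s-y_t\|^2\qquad\text{for all }s,t\in T.$$

*Proof.* By (6), every row of $SY$ has norm at most $1$. A draw in Line 3 therefore fails with probability at most $2k^2e^{-k\mu^2/2}<1/2$. The columns of $SYO$ are orthogonal to $\mathbf1$, so Lemma 3.2 applies.

The right side of (5) is $\|h\|^2+K\|y_s-y_t\|^2$, where $K=2M/(k\mu)^2\ge2/\epsilon$. By (6), $\|h\|\le\|y_s-y_t\|$. After division by $K$, the ratio to $\|y_s-y_t\|^2$ lies in $[1,1+\epsilon/2]$. The remaining slack absorbs the small error in Lemma 3.2. ∎

## 4 Refining the Number of Nodes

The factor $\log k$ arises because every entry of $SYO$ must be small. We would prefer to clip the few large entries. However, clipping errors are multiplied by $S^\dagger$, which may amplify them.

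The construction `Reduce+` avoids this by placing the covariance of the clipping error inside the matrix $Q$ of Lemma 3.5. That covariance depends on $S$, so we take a fixed point.

**Theorem 4.1.** *For $k\ge2$ and $0<\epsilon\le1/2$, any $k$ distinct Euclidean points are $\epsilon$-realized by a graph with $O(k^2\epsilon^{-1}\log\min\{k,1/\epsilon\})$ nodes. The same bound therefore holds for $N(k,\epsilon)$.*

*Proof.* If $k$ is bounded or $\epsilon<k^{-1/2}$, Theorem 3.6 suffices. Assume that $k$ is large and $\epsilon\ge k^{-1/2}$. Set $\delta=\epsilon/10$ and $\lambda^2=4\ln(32/\delta^2)$. Let $\operatorname{cl}$ clip each entry of a vector to $[-\lambda,\lambda]$.

*The fixed point.* Consider the compact convex set
$$\mathcal Q=\{Q:\ Q\succeq I,\ Q_{tt}\le5/4\text{ for all }t\}.$$
For $Q\in\mathcal Q$, let $S$ be given by Lemma 3.5 and put $F=SY$. The entries of $Q-I$ have absolute value at most $1/4$, and $\|\Pi e_t\|_1\le2$. Hence (6) shows that each row of $F$ has squared norm at most $2$.

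For a standard Gaussian $g\in\mathbb R^k$, define
$$R(Q)=\mathbb E\big[(Fg-\operatorname{cl}(Fg))(Fg-\operatorname{cl}(Fg))^\top\big].$$
Each entry of $Fg$ is a centered Gaussian of variance at most $2$. Therefore
$$R(Q)_{tt}\le\int_0^\infty4u\,e^{-(\lambda+u)^2/4}\,du\le8e^{-\lambda^2/4}=\delta^2/4.$$
Thus $Q\mapsto I+R(Q)/\delta^2$ is a continuous map from $\mathcal Q$ to itself. Take a fixed point $Q$, with its associated $S$ and $F$.

Fix distinct $s,t$, and write $h=S^\dagger b_{st}$ and $\ell=\|y_s-y_t\|$. The first inequality in (6) now gives both
$$\|h\|\le\ell\qquad\text{and}\qquad h^\top R(Q)h\le\delta^2\ell^2.$$
Since $\langle Fg,h\rangle=\langle g,y_s-y_t\rangle$, the triangle inequality in $L^2$ yields
$$(1-\delta)^2\ell^2\le\mathbb E\langle\operatorname{cl}(Fg),h\rangle^2\le(1+\delta)^2\ell^2.\tag{7}$$

*Sampling the hubs.* Draw $r=\lceil2\lambda^2k^2/\delta\rceil$ independent Gaussians $g_a$ and set
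$$\sigma_a=\Pi\operatorname{cl}(Fg_a)/(2\lambda)\in[-1,1]^T.$$
The variables $Z_a=\langle\sigma_a,h\rangle^2/\ell^2$ lie in $[0,k]$. By (7), their mean lies between $(1-\delta)^2/(4\lambda^2)$ and $(1+\delta)^2/(4\lambda^2)$. In particular, $\mathbb E\sum_aZ_a\ge k^2/(3\delta)$.

By Chernoff's bound, $\sum_aZ_a$ is within a factor $1\pm\delta$ of its mean except with probability $2e^{-\delta k/9}$. Since $\delta k\ge\sqrt k/10$, some sample works for all pairs at once.

Apply Lemma 3.2 with $M=1$, and put $K=r/(2\lambda^2k^2)\ge1/\delta$. The right side of (5), divided by $K\ell^2$, lies in
$$[(1-\delta)^3,\ (1+\delta)^3+\delta]\subset[1-\epsilon/2,\ 1+\epsilon/2].$$
The graph has $k+2r=O(k^2\epsilon^{-1}\log(1/\epsilon))$ nodes, and rescaling its weights completes the proof. ∎

Nodal BD [13] can be retained as well. If $G$ has $n$ nodes, then
$$\frac1n\sum_{v}\beta_G(s,v)=\|L_G^\dagger e_s\|^2+\frac1n\operatorname{Tr}\big((L_G^\dagger)^2\big).$$
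This is the squared distance from $L_G^\dagger e_s$ to one fixed point on a new orthogonal axis. Adding that point as a terminal turns each nodal query at a terminal of $G$ into a pairwise query in $H$.

## 5 A Matching Lower Bound

**Theorem 5.1.** *There are absolute constants $c,\epsilon_0>0$ such that, for all $k\ge3$ and $0<\epsilon\le\epsilon_0$,*
$$N(k,\epsilon)\ge c\,\frac{k^2}{\epsilon}\log\min\Big\{k,\frac1\epsilon\Big\}.$$
*This holds even when $G$ is restricted to unweighted simple graphs.*

By Lemma 3.4, it suffices to find at most $k$ points whose $\epsilon$-realizations all have this many nodes. Passing to an unweighted graph only replaces $\epsilon$ by $2\epsilon$.

Our points are the origin and antipodal pairs of Gaussian vectors. The antipodal pairs force large degrees in $S$. Gaussian tails then provide test vectors for (4) that yield the logarithm.

### 5.1 The Hard Instance

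Assume for now that $k$ exceeds a large absolute constant and that $\epsilon_0$ is small. Set
$$m=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad\rho=\max\{\sqrt\epsilon,\ m^{-1/100}\},\qquad d=\Big\lceil\frac{\ln m}{20\rho}\Big\rceil,\qquad q=\rho^{1/4}.$$
Then $\rho$ is small, $\rho d\le(\ln m)/10$, and $d\le m^{1/50}$.

Let $\psi(u)=\min\{1,\max\{0,u-\lambda\}\}$, where $\lambda$ is chosen so that $\mathbb E\psi(Z)=q$ for a standard Gaussian $Z$. Since $q\ge\mathbb P[Z\ge\lambda+1]$, we have $\lambda\ge6$ and
$$\lambda^2=\Omega(\log(1/\rho))=\Omega(\log\min\{k,1/\epsilon\}).\tag{8}$$

Draw independent standard Gaussians $g_1,\dots,g_m\in\mathbb R^d$. The terminals are $o$ and $\pm1,\dots,\pm m$, with $y_o=0$ and $y_{\pm i}=\pm g_i$.

We need two properties of this sample, proved in the appendices. The first says that every accurate copy of the sample is close to an isometric copy.

**Lemma 5.2.** *With probability at least $0.9$, all $\|g_i\|^2\le2d$ and the following holds. Whenever $N\ge d$ and $x_1,\dots,x_m\in\mathbb R^N$ satisfy $|\langle x_i,x_j\rangle-\langle g_i,g_j\rangle|\le6\epsilon d$ for all $i,j$, there is an $N\times d$ matrix $A$ with*
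$$A^\top A=I\qquad\text{and}\qquad\sum_i\|x_i-Ag_i\|^2=O(\rho md).$$

For a probability measure $\nu$ on the unit sphere of $\mathbb R^d$, define
$$\alpha_\nu(g)=\int\psi(\langle\omega,g\rangle)\,d\nu(\omega),\qquad\kappa_\nu(g,g')=\int\psi(\langle\omega,g\rangle)\langle\omega,g'\rangle\,d\nu(\omega).$$
The second property says that most points behave typically even when $\nu$ is chosen after the sample.

**Lemma 5.3.** *With probability at least $0.9$, the following holds for every finitely supported $\nu$ with $\int\omega\omega^\top d\nu\preceq2I/d$. There is a set of at least $0.9m$ indices in which all distinct $i,j$ satisfy*
$$|\alpha_\nu(\pm g_i)-q|\le q/2,\qquad|\kappa_\nu(\pm g_i,g_j)|\le q/2.$$

### 5.2 Proof of Theorem 5.1

Fix a sample with both properties. Let $H$ be an $\epsilon$-realization with $N$ nodes, and use the notation of Section 3.1. Note that $N\ge2m+1\ge d$.

*Degrees.* Since $x_o=0$, polarization gives $|\langle x_s,x_t\rangle-\langle y_s,y_t\rangle|\le6\epsilon d$ for all terminals. Hence $\|x_i+x_{-i}\|^2\le24\epsilon d$. Applying (2) to $f=2e_o-e_i-e_{-i}$ gives
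$$S_{tt}\ge\frac1{7\sqrt{\epsilon d}}\qquad\text{for all }t\ne o.\tag{9}$$

*Test vectors.* Take $A$ from Lemma 5.2, and denote its rows by $a_z$. Their squared norms sum to $d$. Therefore the set $B=\{z:\|a_z\|^2\ge d/(2N)\}$ has mass $\mu:=\sum_{z\in B}\|a_z\|^2\ge d/2$.

Let $\nu$ put mass $\|a_z\|^2/\mu$ at $\omega_z=a_z/\|a_z\|$ for each $z\in B$. Then $\int\omega\omega^\top d\nu\preceq I/\mu\preceq 2I/d$, so Lemma 5.3 applies.

By Markov's inequality, all but $m/20$ indices satisfy $\|x_i-Ag_i\|=O(\sqrt{\rho d})$. For these indices, $\|x_{-i}+Ag_i\|=O(\sqrt{\rho d})$ as well. Intersect them with the set from Lemma 5.3, and let $U$ contain both terminals $\pm i$ of each remaining index. Then $|U|\ge1.7m$.

For $u\in U$, define a nonnegative vector $\zeta_u\in\mathbb R^N$, supported on $B$, by
$$\zeta_u(z)=\|a_z\|\,\psi(\langle\omega_z,y_u\rangle)/\mu.$$
It satisfies
$$\|\zeta_u\|\le\sqrt{2/d},\qquad\|\zeta_u\|_1\le\sqrt{2N/d}\;\alpha_\nu(y_u)\le3q\sqrt{N/d}.\tag{10}$$
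Also $\langle\zeta_u,Ay_v\rangle=\kappa_\nu(y_u,y_v)$. For $u,v\in U$, the first bound in (10) thus gives
$$|\langle\zeta_u,x_v\rangle-\kappa_\nu(y_u,y_v)|=O(\sqrt\rho)=O(q^2)\le q/2.$$

Because $\psi$ vanishes below $\lambda$, we have $\kappa_\nu(y_u,y_u)\ge\lambda\alpha_\nu(y_u)\ge\lambda q/2$ and $\kappa_\nu(y_u,-y_u)\le0$. All other values of $\kappa_\nu$ on $U$ are at most $q/2$. Consequently,
$$\langle\zeta_u-\zeta_v,\,x_u\rangle\ge(\lambda-3)q/2\ge\lambda q/4\qquad\text{for distinct }u,v\in U.\tag{11}$$

*Applying the identity.* For each terminal $t$, choose $c(t)\in U$ to maximize $\langle\zeta_{c(t)},x_t\rangle$, and set $\xi_t=\zeta_{c(t)}$. By (11), $c(u)=u$ for $u\in U$.

Call $u\in U$ *isolated* if no other terminal chooses it. At most $0.3m+1$ terminals lie outside $U$, so at least $m$ terminals are isolated. For every pair $s,t$,
$$\langle\xi_s-\xi_t,x_s-x_t\rangle=\langle\xi_s-\xi_t,x_s\rangle+\langle\xi_t-\xi_s,x_t\rangle.$$
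Both terms are nonnegative. By (11), the term belonging to an isolated terminal is at least $\lambda q/4$. Together with (9), this shows that the left side of (4) is at least $\lambda qm/(28\sqrt{\epsilon d})$.

Since $\xi_t\ge0$ and $p_z\ge0$, the right side of (4) is at most
$$\sum_t\bar p(t)\|\xi_t\|_1\le3q\sqrt{N/d}.$$
Thus $N\ge\lambda^2m^2/(84^2\epsilon)$, and (8) proves the theorem for large $k$.

*Bounded $k$.* It remains to prove $N=\Omega(1/\epsilon)$ for the three points $0,1,-1$ on a line. The argument for (9) gives $S_{11}\ge1/(7\sqrt\epsilon)$.

Put $v=\sum_{t\ne1}w_{1t}(x_1-x_t)$. For small $\epsilon$, we have $\langle v,x_1\rangle\ge S_{11}/2$ and $\|x_1\|\le2$. By (3), all entries of $v$ lie in $[-1,1]$. Hence $\sqrt N\ge\|v\|\ge S_{11}/4$, which concludes the proof. ∎

## 6 Reduction with Large Distortion

We now allow much larger errors. The next theorem shows that they help little until the distortion becomes polynomial in $k$.

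**Theorem 6.1.** *For fixed $0<\delta<1$, with implied constants depending on $\delta$,*
$$\Omega\big(k^{2-10\sqrt\delta}\big)\le N^*(k,k^\delta)\le O\big(k+k^{2-2\delta}\log k\big).$$
*The lower bound holds for unweighted simple $G$. In particular, $N^*(k,D)=k^{2-o(1)}$ whenever $2\le D\le k^{o(1)}$.*

The hard instances are grids of high but fixed dimension.

**Lemma 6.2.** *Let $d\ge2$ and $T=\{0,\dots,m\}^d$. Suppose that a graph with $N$ nodes satisfies $\|s-t\|\le\sqrt{\beta(s,t)}\le D\|s-t\|$ on $T$. Then $N\ge c_d\,m^{2d-4}D^{-3d}$, where $c_d>0$ depends only on $d$.*

*Proof.* Implied constants depend on $d$. Put $r=D\sqrt d$. We may assume $m\ge20r$, since otherwise the claim is trivial. For a map $f$ on $T$, write $\mathcal E(f)=\sum_{\{s,t\}}w_{st}\|f(s)-f(t)\|^2$. We construct one map and bound its energy in two ways.

*Upper bound.* Choose $T_0\subset T$ of size $O(D^d)$ such that every terminal is within $m/(10D)$ of $T_0$. For each node $z$, let $I_z$ be the smallest interval containing $\{x_t(z):t\in T_0\}$. Then
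$$\sum_z|I_z|^2\le4\sum_{t\in T_0}\|x_t\|^2=O(D^{d+2}m^2).$$
Let $\xi_t$ be the nearest point to $x_t$ in the box $\prod_zI_z$. The box contains $x_s$ for all $s\in T_0$, so $\|\xi_t-x_t\|\le m/10$.

Coordinatewise clipping is monotone and 1-Lipschitz. Hence $\|\xi_s-\xi_t\|^2\le\langle\xi_s-\xi_t,x_s-x_t\rangle$. In (4), node $z$ contributes the difference of two averages of numbers in $I_z$. It follows that
$$\mathcal E(\xi)\le\sum_z|I_z|=O\big(\sqrt N\,D^{d/2+1}m\big).\tag{12}$$

By Kirszbraun's theorem, there is a 1-Lipschitz map $\pi:\mathbb R^N\to\mathbb R^d$ with $\pi(x_t)=t$. Put $\theta(t)=\pi(\xi_t)$. This map is $D$-Lipschitz, moves each terminal by at most $m/10$, and satisfies $\mathcal E(\theta)\le\mathcal E(\xi)$.

*Lower bound.* Extend $\theta$ to a $D$-Lipschitz map on $[0,m]^d$. The extension moves each point by at most $m/10+r\le m/5$.

For any $y\in[m/5,4m/5]^d$, the map $u\mapsto y+u-\theta(u)$ sends $[0,m]^d$ into itself. At a fixed point, $\theta(u)=y$. Thus every such $y$ lies within $r$ of $\theta(T)$.

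Choosing these $y$ from a lattice of spacing $5r$ gives terminals $t_1,\dots,t_K$ whose images are pairwise at least $3r$ apart, where $K\ge2$ and $K=\Omega((m/D)^d)$. Define
$$\chi_i(t)=\max\{0,\ 1-\|\theta(t)-\theta(t_i)\|/r\}.$$
These functions have disjoint supports, so at most two of them change across any pair of terminals. Therefore $\sum_i\mathcal E(\chi_i)\le2\mathcal E(\theta)/r^2$.

For $j\ne i$ and $b=b_{t_it_j}$, Cauchy–Schwarz and (2) give
$$1=\langle\chi_i,b\rangle^2\le\mathcal E(\chi_i)\,b^\top S^\dagger b\le\mathcal E(\chi_i)\sqrt2\,\|L^\dagger b\|=O(Dm)\,\mathcal E(\chi_i).$$
Summing over $i$ yields $\mathcal E(\theta)=\Omega(m^{d-1}D^{1-d})$. Comparison with (12) proves the lemma. ∎

*Proof of Theorem 6.1.* The upper bounds follow from Theorem 3.6 with $\epsilon=D^2-1$.

For the lower bound, take $d=\lceil\delta^{-1/2}\rceil$ and the largest $m$ with $(m+1)^d\le k$. By Lemma 3.4, some unweighted graph reproduces this grid, up to scale, with distortion at most $2$. Lemma 6.2 with $D=2k^\delta$ then gives $N=\Omega(k^{2-4/d-3d\delta})$. Since $4/d+3d\delta\le10\sqrt\delta$, the stated bound follows. Letting $\delta\to0$ gives the last assertion. ∎

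## 7 Related Work

Algorithms for BD include random projection [15], the local methods of [13], BD-Index [14] and ProbeWalk [16]. Black et al. [3] relate BD to electrical flows and sparse cuts. These works keep the input graph fixed. A table of all terminal distances has only $O(k^2)$ entries, so our results measure the cost of representing those distances *as a graph*.

Terminal reduction is well studied for other quantities. Besides Kron reduction [4], examples include distance-preserving minors, for which $O(k^4)$ nodes suffice [11]. The correspondence between Laplacians and Euclidean simplices goes back to Fiedler [5], and Kajiura and Sato [9] treat signed versions.

The closest antecedents come from mechanics. The matrix $\sum_zp_zp_z^\top$ behind (1) is Guyan's reduced mass matrix [8], so that formula is a form of classical static condensation. Guevara Vasquez, Milton and Onofrei [7] synthesize spring networks with prescribed responses, using freely chosen masses. In BD every node has unit mass, and our bounds determine how many such masses are needed.

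Several ingredients are borrowed. The derivative and optimality conditions in Lemma 3.5 follow [6], and the comparison of inner products is Kirszbraun's [10]. Clipping Gaussian projections is familiar from work on Grothendieck's inequality [2]. Our logarithm is analogous to the logarithmic Grothendieck constant of the complete graph, whose lower bound also uses a sample of high-dimensional vectors [1].

## 8 Conclusion

We determined, up to a constant factor, the worst-case number of nodes needed to preserve BD among $k\ge3$ terminals for all sufficiently small relative errors. The number is roughly quadratic in $k$, whereas $k$ nodes suffice for effective resistance. The quadratic exponent persists under all subpolynomial distortions.

Three questions remain. Our results concern size: `Reduce` solves a convex program and `Reduce+` uses a fixed point, and we give no running-time bound for either. The graphs we construct are weighted, and the corresponding bound for unweighted $H$, up to a scale factor, is open. Finally, Theorem 6.1 leaves a gap in the exponent at polynomial distortion.

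## A Proof of Lemma 5.2

Let $\Gamma$ and $X$ have rows $g_i$ and $x_i$, respectively. Let $\mathrm{He}_{\mathbf j}$ be the orthonormal Hermite basis for the Gaussian measure on $\mathbb R^d$. Mehler's formula states that
$$\mathcal K(g,g'):=\sum_{\mathbf j}\rho^{|\mathbf j|}\mathrm{He}_{\mathbf j}(g)\mathrm{He}_{\mathbf j}(g')=(1-\rho^2)^{-d/2}\exp\frac{2\rho\langle g,g'\rangle-\rho^2(\|g\|^2+\|g'\|^2)}{2(1-\rho^2)}.$$
This kernel is positive and rotation invariant. Write
$$\mathcal K(g,g')=1+\rho\langle g,g'\rangle+\langle\varphi(g),\varphi(g')\rangle,\qquad\varphi=(\rho^{|\mathbf j|/2}\mathrm{He}_{\mathbf j})_{|\mathbf j|\ge2}.$$
Let $\mathcal R$ be the Gram matrix of $\varphi(g_1),\dots,\varphi(g_m)$.

*The random event.* The operator $\mathbb E\varphi\varphi^\top$ is diagonal with norm $\rho^2$. Moreover,
$$\mathbb E\|\varphi\|^4\le\mathbb E\,\mathcal K(g,g)^2=(1-\rho^2)^{-d}\Big(1-\frac{4\rho}{1+\rho}\Big)^{-d/2}\le e^{3\rho d}\le m^{0.3}.$$
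So the empirical average of $\varphi\varphi^\top$ has mean squared Hilbert–Schmidt error at most $m^{-0.7}$. Similarly, $\mathbb E\|\Gamma^\top\Gamma/m-I\|_F^2=(d^2+d)/m$. Also $\mathbb P[\|g_i\|^2>2d]\le e^{-d/8}$.

By Markov's inequality and a union bound, with probability at least $0.9$,
$$\|\mathcal R\|\le2\rho^2m,\qquad\|\Gamma^\top\Gamma/m-I\|\le\rho,\qquad\max_i\|g_i\|^2\le2d.$$
The rest of the proof is deterministic.

*Testing on subspaces.* Let $P$ be any orthogonal projection of $\mathbb R^d$. Evaluate the Mehler kernel of its range at the points $Pg_i$. The resulting matrix has positive entries and equals
$$\mathcal K_P=\mathbf1\mathbf1^\top+\rho\,\Gamma P\Gamma^\top+\mathcal R_P,\qquad0\preceq\mathcal R_P\preceq\mathcal R.$$
Indeed, in coordinates adapted to $P$, the series for $\mathcal R_P$ is a subsum of the series for $\mathcal R$. The sum of the entries of $\mathcal K_P$ is therefore at most $m^2+2\rho m^2+2\rho^2m^2\le2m^2$.

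The matrix $\Delta=XX^\top-\Gamma\Gamma^\top$ has entries of absolute value at most $6\epsilon d$. In the trace inner product, both $\langle\mathcal K_P,\Delta\rangle$ and $\langle\mathbf1\mathbf1^\top,\Delta\rangle$ are thus $O(\epsilon m^2d)$ in absolute value. Furthermore,
$$|\langle\mathcal R_P,\Delta\rangle|\le\|\mathcal R\|\big(\|X\|_F^2+\|\Gamma\|_F^2\big)=O(\rho^2m^2d).$$
Since $\epsilon\le\rho^2$, we obtain $|\langle\Gamma P\Gamma^\top,\Delta\rangle|=O(\rho m^2d)$.

Put $C=X^\top\Gamma/m$. Using $\|\Gamma^\top\Gamma/m-I\|\le\rho$, the last bound becomes
$$|\operatorname{Tr}(P(C^\top C-I))|=O(\rho d)\qquad\text{for every }P.$$

Let $s_1,\dots,s_d$ be the singular values of $C$, and let $P$ project onto the right singular directions with $s_l<1$. Then $\sum_l\max\{0,1-s_l^2\}=O(\rho d)$, so $\sum_ls_l\ge d-O(\rho d)$.

Take the polar decomposition $C=A(C^\top C)^{1/2}$ with $A^\top A=I$, which exists because $N\ge d$. Both $\|X\|_F^2$ and $\|\Gamma\|_F^2$ equal $md(1+O(\rho))$. Hence
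$$\sum_i\|x_i-Ag_i\|^2=\|X\|_F^2+\|\Gamma\|_F^2-2m\sum_ls_l=O(\rho md).\qquad∎$$

## B Proof of Lemma 5.3

We use repeatedly that $q^2d\ge(\ln m)/(20\sqrt\rho)$, which is an arbitrarily large multiple of $\ln m$ when $\rho$ is small.

*A finite family.* Fix a $d^{-2}$-net of the unit sphere with at most $(3d^2)^d$ points. Let $\mathcal M$ consist of the uniform measures on lists of $d^4$ net points whose second moment matrix is at most $3I/d$. Then $\ln|\mathcal M|\le d^5\ln(3d^2)=o(m)$.

Fix $\nu\in\mathcal M$. By Cauchy–Schwarz, $\alpha_\nu$ is $\sqrt{3/d}$-Lipschitz, and its Gaussian mean is $q$. For fixed $g$, the function $\kappa_\nu(g,\cdot)$ is linear with norm at most $\sqrt{3/d}$.

Call a pair $\{i,j\}$ *bad* if, in either order, it violates one of the inequalities of the lemma with $q/4$ in place of $q/2$. By Gaussian concentration, a pair is bad with probability at most $16e^{-q^2d/96}\le m^{-3}$.

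Disjoint pairs are independent. So the probability that there are $\lfloor m/20\rfloor$ disjoint bad pairs is at most $(m^2\cdot m^{-3})^{\lfloor m/20\rfloor}$. A union bound over $\mathcal M$ shows that, with probability at least $0.9$, no measure in $\mathcal M$ has that many disjoint bad pairs and all $\|g_i\|^2\le2d$.

On this event, deleting the endpoints of a maximal matching of bad pairs leaves at least $0.9m$ indices with no bad pair.

*General measures.* Fix a sample in this event and any $\nu$ as in the lemma. Draw $d^4$ independent directions from $\nu$.

The integrands defining the $O(m^2)$ values $\alpha_\nu(\pm g_i)$ and $\kappa_\nu(\pm g_i,g_j)$ are bounded by $\sqrt{2d}$. By Hoeffding's inequality, each empirical value has error above $q/8$ with probability at most $2e^{-q^2d^3/256}\le m^{-3}$. The empirical second moment matrix has mean squared Frobenius error at most $d^{-4}$. Hence some draw preserves all the values within $q/8$ and the matrix within $1/(2d)$.

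Move each drawn direction to a nearest net point. Each value changes by at most $d^{-2}(2d+\sqrt{2d})\le q/8$, and the matrix changes by at most $2d^{-2}\le1/(2d)$. The resulting measure belongs to $\mathcal M$, and its values differ from those of $\nu$ by at most $q/4$. Its index set therefore satisfies the lemma for $\nu$. ∎
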